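# Differentially Private Federated Clustering with Near-Optimal Rebalancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated clustering benefits from giving each of its $k$ clusters at least $B$ client updates per round. Uniformly random rebalancing achieves this cheaply, but ignores how well a client fits its new cluster. Minimum-cost rebalancing has the least bias, but one client can then change all $k$ cluster sums. We study the tradeoff between these extremes for a trusted server, at most $M$ clients and assignment costs in $[0,1]$. Let $\Lambda=3+\ln(M/B)$.

A deterministic rule with fractional memberships comes within $\gamma kB$ of the optimal bias and multiplies the Gaussian noise variance by $O(\Lambda/\gamma)$. For small $\gamma$, a factor $\Omega(\min\{k,1/\gamma\})$ is necessary for deterministic rules, and for randomized rules whose per-round Rényi budget is below $1/(18B^2)$. For hard assignments, a randomly perturbed matching has the same expected accuracy, and one client displaces $O(\Lambda/\gamma^2)$ others in expectation, with a geometric tail.

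The argument extends to maximum-weight matching in any graph with degrees at most $\Delta$ and weights in $[1,W]$. It gives a $(1-\gamma)$-approximation in expectation with expected sensitivity $O(\gamma^{-2}\log(2\Delta)\log(2W))$. The earlier bounds known to us are at least exponential in $1/\gamma$ or polynomial in the number of vertices.

## 1 Introduction

Federated clustering trains one model for each group of similar clients. Methods such as IFCA [1] alternate between assigning clients to models and averaging the updates that each model receives. Under client-level differential privacy (DP), the server adds noise to every cluster sum, and a cluster with few clients is overwhelmed by it.

Yang, Hu, Kim and Li [2] address this with RR-Cluster. It moves uniformly random updates out of large clusters until every cluster has $B$ of them. They identify a tradeoff: a larger $B$ reduces noise, while the moved updates introduce bias.

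Some of this bias is forced by the floor $B$. The rest comes from choosing the moved clients blindly. The server could instead move the clients that lose least, as in constrained $k$-means [3]. However, a new client can then displace a second client, who displaces a third, and so on through all clusters. This raises the noise variance by a factor of order $k$. We therefore ask: *how close to the optimal bias can rebalancing come while keeping each client's influence small?*

Our main tool is a small change to the minimum-cost problem. We perturb the weights slightly, give a small fraction of the clients a random value for staying out, and solve the resulting problem exactly. A displaced client is then at least $\kappa$ times as likely to stay out as to take another seat, where $\kappa=\Theta(\gamma^2/\Lambda)$. Chains of displacements are therefore short.

With costs in $[0,1]$, call a rule *$\gamma$-accurate* if its expected bias exceeds the optimum by at most $\gamma kB$. Our contributions are as follows.

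- We give a $\gamma$-accurate rule with hard assignments for every $B\ge1$. One client displaces $O(\Lambda/\gamma^2)$ others in expectation, with a geometric tail. This yields a Rényi DP guarantee for the noisy sums (Theorems 4.1–4.3).
- We give a deterministic $\gamma$-accurate rule with fractional memberships whose noise variance factor is $O(\Lambda/\gamma)$. For $k\ge2$ and $\gamma\le1/384$, we prove a lower bound of $\Omega(\min\{k,1/\gamma\})$. It covers deterministic rules at every budget and randomized rules at per-round budgets below $1/(18B^2)$ (Theorem 4.4).
- We obtain a $(1-\gamma)$-approximate matching algorithm for general graphs with degrees at most $\Delta$ and weights in $[1,W]$. Its sensitivity to a vertex or an edge is $O(\gamma^{-2}\log(2\Delta)\log(2W))$. Both guarantees hold in expectation (Theorem 4.5).

## 2 Related Works and Background

**Clustering with Size Constraints.** Bradley, Bennett and Demiriz [3] enforce minimum cluster sizes by minimum-cost flow. Sinkhorn EM [4] and BalLOT [5] use optimal transport in the assignment step. Nie et al. [6] study federated balanced $k$-means with locally noised messages. Hsu et al. [7] compute near-optimal allocations from private prices, which requires a supply that is large compared with the inverse privacy budget. Our rules work for every $B$, because the assignment is never released.

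**Low-Sensitivity Matching.** Varma and Yoshida [8] introduced average sensitivity for graph algorithms. Their bound for near-optimal matching is polynomial in the number of vertices $n$. For unweighted graphs, Yoshida and Zhou [9] state a worst-case bound that is independent of $n$ but more than exponential in $1/\gamma$. Yoshida and Zhang [10] obtain $\Delta^{O(1/\gamma)}$ by Gibbs sampling, and $\sqrt n\,(\gamma^{-1}\log n)^{O(1/\gamma)}$ for unbounded degrees. Kumabe and Yoshida [11] give constant-factor approximations that are Lipschitz in the weights. We know of no earlier bound polynomial in $1/\gamma$ and $\log n$, even for unweighted bipartite graphs.

**Origins of the Techniques.** Random weights are a standard way to isolate or stabilize an optimum [12, 13]. Studying a vertex through the problem without it is the cavity method [14], and an option to stay unmatched appears in [15]. Our fractional rule uses entropic regularization [16]. Its analysis adapts the classical comparison between the speed and the entropy of a reversible walk [17]. Our lower bound builds on the alternating-path obstruction familiar from [8, 9]. The new ingredient is the comparison between switching and stopping in Lemma A.1.

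Two client sets are *adjacent* if one is obtained from the other by adding one client.

**Definition 2.1 (Rényi differential privacy [18]).** For $\alpha>1$, a mechanism is $(\alpha,\varepsilon)$-RDP if its output laws $P,Q$ on any adjacent inputs satisfy
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q\big[(dP/dQ)^\alpha\big]\le\varepsilon .$$

We use three facts from [18]. RDP bounds add under adaptive composition. An $(\alpha,\varepsilon)$-RDP mechanism is $(\varepsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP. Two Gaussians with covariance $s^2I$ and means at distance $h$ have divergence $\alpha h^2/(2s^2)$.

## 3 Differentially Private Federated Clustering with Cost-Aware Rebalancing

We first formulate the problem (Section 3.1). We then give the algorithms and their use in IFCA (Sections 3.2 and 3.3), and discuss the accuracy parameter (Section 3.4).

### 3.1 Problem Formulation

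The integers $k$, $B$ and $M>kB$ are public. A round has a set $D$ of clients with $kB\le|D|\le M$, and adjacency refers to sets in this range. For each cluster $j\in[k]$, client $i$ holds a cost $c_{ij}\in[0,1]$ and an update $v_{ij}\in\mathbb R^d$ with $\|v_{ij}\|\le C$. It also names a *favorite* cluster, whose cost is zero.

An *assignment* is a nonnegative matrix $X$ with $\sum_jX_{ij}=1$ and $\sum_iX_{ij}\ge B$. It is *hard* if its entries are $0$ or $1$. Its bias and cluster sums are
$$\operatorname{Bias}(X)=\sum_{i,j}X_{ij}c_{ij},\qquad S_j=\sum_iX_{ij}v_{ij}.$$
Let $\operatorname{OPT}(D)$ be the least bias of a hard assignment. By integrality of flows, fractional assignments have the same minimum.

A *rule* maps $D$ to a possibly random assignment. It is $\gamma$-accurate if, for every $D$,
$$\mathbb E\operatorname{Bias}(X)\le\operatorname{OPT}(D)+\gamma kB .$$
The server keeps $X$ secret and releases
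$$\widetilde S=(S_1,\dots,S_k)+\mathcal N(0,\sigma^2C^2I_{kd}).\tag{1}$$
The *movement* between assignments for $D$ and $D'$ is
$$\operatorname{mov}(X,X')=\frac12\sum_{i\in D\cap D'}\sum_j|X_{ij}-X'_{ij}|.$$
For hard assignments, this counts the clients that change cluster.

### 3.2 The Algorithms

Fix $\gamma\in(0,1]$ and set
$$\Lambda=3+\ln(M/B),\qquad \rho=\frac\gamma4,\qquad \eta=\frac{\gamma}{8\Lambda},\qquad w_{ij}=2-c_{ij}.$$
Each cluster has $B$ *seats*. A *seating* places some of the clients in clusters, at most $B$ in each.

For $W\ge1$, define
$$h(t)=\min\{1,\,1/t,\,4W/t^2\}\quad(t>0),\qquad Z=\int_0^\infty h(t)\,dt=2+\ln(4W).$$
A *$W$-reserve* is a random variable that equals $0$ with probability $1-\rho$ and is otherwise drawn from the density $h/Z$.

**Algorithm 1 (hard assignments).**

1. Draw independent standard exponentials $\xi_{ij}$ and independent $2$-reserves $r_i$. Set $a_{ij}=w_{ij}e^{\eta\xi_{ij}}$.
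2. Find the seating $A$ that maximizes $\sum_{(i,j)\in A}(a_{ij}-r_i)$.
3. *Fill:* give the empty seats to distinct, uniformly random unseated clients. Send all other unseated clients to their favorites.

Step 2 is one minimum-cost flow computation. Step 3 is random rebalancing in the spirit of [2], applied only to the seats that remain.

**Algorithm 2 (fractional assignments).**

1. Let $Z_i(p)=1+\sum_je^{(w_{ij}-p_j)/\eta}$. Find the minimizer $p\in(0,\infty)^k$ of the strictly convex function
$$\eta\sum_i\ln Z_i(p)+B\sum_j(p_j-\rho\ln p_j).$$
2. Set $x_{ij}=e^{(w_{ij}-p_j)/\eta}/Z_i(p)$ and $x_{i\perp}=1/Z_i(p)$, where $\perp$ means unseated.
3. Set $q_i=x_{i\perp}$, $e_j=B-\sum_ix_{ij}$, $R=\sum_iq_i$ and $E=\sum_je_j$. Return
$$X_{ij}=x_{ij}+\frac{q_ie_j}{R}+\mathbf 1\{j\text{ is }i\text{'s favorite}\}\,q_i\Big(1-\frac ER\Big).\tag{2}$$

The first-order condition is $e_j=\rho B/p_j>0$. Since $R-E=|D|-kB\ge0$, formula (2) defines an assignment.

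In the *rounded version* of Algorithm 2, each client independently draws an option from $(x_{i1},\dots,x_{ik},x_{i\perp})$. Each cluster seats the clients that drew it, or a uniformly random $B$ of them if there are more. The fill step of Algorithm 1 follows.

Our analysis assumes exact arithmetic and exact minimizers.

### 3.3 Plugging the Rules into IFCA

An IFCA client already evaluates its loss $F_i(\theta_j)$ on all $k$ models. For a public scale $H$, it can report
$$c_{ij}=\min\Big\{1,\ \frac{F_i(\theta_j)-\min_lF_i(\theta_l)}H\Big\}.$$
When no cost is clipped, $H\cdot\operatorname{Bias}(X)$ is exactly the increase in training loss caused by rebalancing.

The vector $v_{ij}$ may be a clipped gradient at $\theta_j$, or the same clipped update for every $j$, as in [2]. A constant coordinate in $v_{ij}$ makes (1) include noisy cluster sizes, so averaging is post-processing. The reported costs need no separate privacy budget.

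### 3.4 Effects of $\gamma$: Noise against Avoidable Bias

Uniform rebalancing can have nearly the largest possible bias. Take $k$ groups of $B$ clients. Group $j$ has cost $0$ in clusters $1$ and $j$ and cost $1$ elsewhere, and every client's favorite is cluster $1$. Then $\operatorname{OPT}=0$, while uniform rebalancing has expected bias $(1-1/k)^2kB$.

At the other extreme is the exact optimum with a fixed lexicographic tie-breaking order. By Lemma A.2, it has movement at most $k$ and sensitivity at most $(2\sqrt k+1)C$. Theorem 4.4 shows that these orders cannot be improved for an exact rule. The parameter $\gamma$ interpolates between the two extremes.

| Rule | Excess bias per seat | Expected movement | Noise variance factor |
|---|---|---|---|
| Exact optimum | $0$ | $\Theta(k)$ | $\Theta(k)$ |
| Algorithm 1 (hard) | $\gamma$ | $O(\Lambda/\gamma^2)$ | $O(\Lambda/\gamma^2)$ |
| Algorithm 2 (fractional) | $\gamma$ | $O(\Lambda/\gamma)$ | $O(\Lambda/\gamma)$ |
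| Rounded version (hard, $B\ge4/\gamma^2$) | $\gamma$ | $O(\Lambda/\gamma)$ | not analyzed |

## 4 Theoretical Analysis

### 4.1 Privacy Analysis

We measure sensitivity for all $k$ sums jointly. Put $\kappa=\gamma^2/(530\Lambda)$.

**Theorem 4.1 (Sensitivity).** Let $D,D'$ be adjacent.

(a) The two runs of Algorithm 1 can be coupled so that
$$\operatorname{mov}(X,X')\le N+2,\qquad \|S-S'\|^2\le(8N+26)C^2,$$
where $N$ is a nonnegative integer with $\Pr(N\ge t)\le(1+\kappa)^{-t}$ for all integers $t\ge0$.

(b) Algorithm 2 satisfies $\operatorname{mov}(X,X')\le18\Lambda/\gamma$ and $\|S-S'\|\le12C\sqrt{\Lambda/\gamma}$.

(c) The two runs of the rounded version can be coupled so that $\mathbb E\operatorname{mov}(X,X')=O(\Lambda/\gamma)$.

The geometric tail in part (a) supplies the exponential moment that RDP requires.

**Theorem 4.2 (Privacy).** With Algorithm 1, the release (1) is $(\alpha,\,17\alpha/(\kappa\sigma^2))$-RDP for every $\alpha>1$ with $16\alpha(\alpha-1)\le\kappa\sigma^2$. With Algorithm 2, it is $(\alpha,\,72\alpha\Lambda/(\gamma\sigma^2))$-RDP for every $\alpha>1$. Over $T$ adaptive rounds with fresh randomness, these bounds are multiplied by $T$.

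Both theorems are proved in Appendix A.

### 4.2 Bias and Optimality

**Theorem 4.3 (Accuracy).** Algorithms 1 and 2 are $\gamma$-accurate. The rounded version is $\gamma$-accurate when $B\ge4/\gamma^2$.

**Theorem 4.4 (Lower bounds).** Let $k\ge2$, $\gamma\le1/384$ and $L=\min\{k,\lfloor1/(192\gamma)\rfloor\}$. Consider any $\gamma$-accurate rule, hard or fractional.

(a) For some adjacent inputs, every coupling has expected movement at least $L/8$.

(b) Suppose that (1) is $(2,\varepsilon)$-RDP, and that either the rule is deterministic or $\varepsilon<1/(18B^2)$. Then $\sigma^2\ge L/(288\varepsilon)$.

These bounds hold even when $d=1$ and $v_{ij}$ does not depend on $j$.

The proofs are in Appendices B and C.

**Discussions on the Bias/Variance Tradeoff.** Under the conditions of Theorem 4.4(b), the least noise variance of a $\gamma$-accurate rule satisfies
$$\Omega\Big(\frac{\min\{k,1/\gamma\}}\varepsilon\Big)\le\sigma^2\le O\Big(\frac{\min\{k,\Lambda/\gamma\}}\varepsilon\Big).$$
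Up to the logarithmic factor $\Lambda$, the variance is inversely proportional to the avoidable bias until it reaches that of exact rebalancing. The condition on $\varepsilon$ holds when a constant total budget is split evenly over a sufficiently large multiple of $B^2$ rounds. For larger per-round budgets, private prices [7] become an alternative, and we make no claim of optimal noise among randomized rules.

### 4.3 Matching in General Graphs

The method does not depend on bipartiteness. Fix $\Delta,W\ge1$, and consider graphs with degrees at most $\Delta$ and weights in $[1,W]$. Use $\rho=\gamma/4$ and $\eta=\gamma/(8(3+\ln\Delta))$.

Give each pair of vertices an independent standard exponential $\xi_{ij}$, and each vertex an independent $W$-reserve $r_i$. Let $A(G)$ be the maximum-weight matching of $G$ for the weights
$$w_{ij}e^{\eta\xi_{ij}}-r_i-r_j.$$

**Theorem 4.5.** For every such graph $G$, the expected original weight of $A(G)$ is at least $1-\gamma$ times the maximum. For every vertex $v$, using the same randomness on both graphs,
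$$\mathbb E\,|A(G)\,\triangle\,A(G-v)|\le1+\frac{128\,(3+\ln\Delta)(2+\ln4W)}{\gamma^2}.$$
Twice this bound holds for two such graphs that differ only in the edges or weights at one vertex.

The proof is in Appendix D. For unweighted graphs, the bound is $O(\gamma^{-2}\log2\Delta)$, compared with $\Delta^{O(1/\gamma)}$ in [10]. Taking $\Delta=n$ gives $O(\gamma^{-2}\log n)$, compared with $\sqrt n\,(\gamma^{-1}\log n)^{O(1/\gamma)}$.

## 5 Conclusion

Rebalancing can take costs into account while its sensitivity depends only logarithmically on the problem size. With fractional memberships, we determined the tradeoff between noise and avoidable bias up to a logarithmic factor, under the conditions of Theorem 4.4. Random reserves give stable hard assignments and stable near-optimal matchings in general graphs.

One gap remains. For hard assignments with $B<4/\gamma^2$, our upper bound on movement is quadratic in $1/\gamma$, while the lower bound is linear. Our guarantees concern the rebalancing and aggregation step. We do not prove convergence of the trained models, and we report no experiments.

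## References

1. A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
2. X. Yang, S. Hu, S. Kim, T. Li. Differentially private federated clustering with random rebalancing. arXiv:2508.06183, 2025.
3. P. Bradley, K. Bennett, A. Demiriz. Constrained k-means clustering. Microsoft Research technical report, 2000.
4. G. Mena, A. Nejatbakhsh, E. Varol, J. Niles-Weed. Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548, 2020.
5. W. Luo, D. Mixon. BalLOT: balanced k-means clustering with optimal transport. arXiv:2512.05926, 2025.
6. F. Nie et al. Federated and balanced k-means: communication efficiency, privacy, and heterogeneity. arXiv:2611.27114, 2026.
7. J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.
8. N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA, 2021.
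9. Y. Yoshida, S. Zhou. Sensitivity analysis of the maximum matching problem. ITCS, 2021.
10. Y. Yoshida, Z. Zhang. Low-sensitivity matching via sampling from Gibbs distributions. arXiv preprint, 2025.
11. S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.
12. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
13. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
14. D. Aldous. The ζ(2) limit in the random assignment problem. Random Structures & Algorithms, 2001.
15. J. Wästlund. Replica symmetry of the minimum matching. Annals of Mathematics, 2012.
16. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.
17. N. Varopoulos. Long range estimates for Markov chains. Bulletin des Sciences Mathématiques, 1985.
18. I. Mironov. Rényi differential privacy. CSF, 2017.

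## A Privacy Analysis

### A.1 Switching versus Stopping

The following lemma concerns one client who faces two price vectors.

**Lemma A.1.** Let $\eta\le1/\log_2(4\Delta)$. Consider at most $\Delta$ options with values $a_j=w_je^{\eta\xi_j}$, where $w_j\in[1,W]$ and the $\xi_j$ are independent standard exponentials. Let $r$ be an independent $W$-reserve. For fixed prices $p_j,p'_j\in[0,\infty]$, let
$$u=\max_j(a_j-p_j),\qquad u'=\max_j(a_j-p'_j),$$
with maximizers $J,J'$. Then for every $j$,
$$\Pr(J=j,\ u'<r<u)\ \ge\ \frac{\rho\eta}{4Z}\,\Pr(J=j\ne J',\ r<u'<u).$$

*Proof.* We may assume that $p_j<\infty$ and that there are at least two options. Put
$$U=\int_0^\infty h(t)\Pr(J=j,\ u'<t<u)\,dt .$$
The left side of the claim is at least $\rho U/Z$. Since $r\ge0$, it suffices to show that
$$\Pr(J=j\ne J',\ 0<u'<u)\le4U/\eta.$$
We cover this event by three cases.

**Case 1: $u\le4W$.** Condition on all values except $a_j$. Write
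$$y=a_j-p_j,\quad \theta=p'_j-p_j,\quad s=\max_{l\ne j}(a_l-p_l),\quad s'=\max_{l\ne j}(a_l-p'_l),$$
and let $f$ be the density of $y$. The event requires $s'>0$ and
$$y\in I:=\{t\le4W:\ \max(s,s')<t<s'+\theta\}.$$
Suppose that $s'>0$ and $I\neq\emptyset$. For every $y>\inf I$, we have $J=j$, $u=y$, $u'>0$ and
$$u-u'=\min(y-s',\theta)\ge|I\cap(-\infty,y)|.$$
Since $h$ is nonincreasing, the conditional value of $U$ is at least
$$\int f(y)h(y)\,|I\cap(-\infty,y)|\,dy=\int_I\int_0^\infty f(t+x)h(t+x)\,dx\,dt .$$

Take $t\in I$ with $f(t)>0$, and put $b=\max(t,1)$. Then $t+p_j\ge b$ and $b\le4W$. The density of $a_j$ is proportional to $a^{-1-1/\eta}$ on $[w_j,\infty)$, so
$$f(t+x)\ge f(t)(1+x/b)^{-1-1/\eta},\qquad h(t+x)\ge b^{-1}(1+x/b)^{-2}.$$
The inner integral is therefore at least $f(t)/(2+1/\eta)$. Hence Case 1 has probability at most $(2+1/\eta)U$.

**Case 2: $u'\le2W$ and $u>4W$.** Here $\int_{u'}^uh\ge\ln2$. This case has probability at most $U/\ln2$.

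**Case 3: $u'>2W$.** Fix $l\ne j$ and condition on all values except $a_l$. Let $f_l$ and $F_l$ be the density and distribution function of $y'=a_l-p'_l$. An option with $p_l'=\infty$ contributes nothing.

Suppose that the event holds with $J'=l$ when $y'=t$. Then $J=j$ and $u'<t<u$ hold whenever $y'<t$. After removing the conditioning, the contribution of $l$ is thus at most
$$\int_{2W}^\infty\frac{f_l(t)}{F_l(t)}\Pr(J=j,\ u'<t<u)\,dt .$$
For $t>2W$, the assumption on $\eta$ gives
$$1-F_l(t)\le(W/t)^{1/\eta}\le\frac1{4\Delta}\cdot\frac{2W}t .$$
Also $f_l(t)\le(1-F_l(t))/(\eta t)$ and $h(t)\ge2W/t^2$. Therefore $f_l/F_l\le h/(3\Delta\eta)$ on this range. Summing over $l$ bounds Case 3 by $U/(3\eta)$.

Since $\eta\le1/2$, the three bounds add up to at most $4U/\eta$. ∎

### A.2 Sensitivity of Algorithm 1

Let $D'=D\cup\{i_0\}$, and use the same $\xi_{ij}$ and $r_i$ in both runs. Almost surely, distinct sets of client–cluster pairs have distinct total values. Let $A,A'$ be the optimal seatings.

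**Lemma A.2.** Either $A'=A$, or the two differ by one *chain* through distinct clusters $j_1,\dots,j_\ell$:

- client $i_0$ enters $j_1$;
- for $1\le t<\ell$, a client $i_t$ moves from $j_t$ to $j_{t+1}$;
- either an empty seat of $j_\ell$ is used, or a client $i_\ell$ leaves $j_\ell$ and becomes unseated.

*Proof.* View both seatings as matchings to individual seats, so that clients who stay in a cluster keep their seats. A component of the symmetric difference that avoids $i_0$ can be switched in either matching. The two changes in value are opposite and nonzero, which contradicts optimality. So the difference is empty or is one alternating path from $i_0$.

If this path visited a cluster twice, we could exchange the new seats of the two arriving clients. That would split off a cycle avoiding $i_0$, which we have just excluded. ∎

Let $N=\ell-1$, with $N=0$ if $A'=A$. This is the number of clients that move between seats.

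**Lemma A.3.** $\Pr(N\ge t)\le(1+\kappa)^{-t}$ for every integer $t\ge0$.

*Proof.* Fix $i\in D$ and condition on the randomness of all other clients.

*Prices.* Let $p_j\ge0$ be the decrease in the optimal value for $D\setminus\{i\}$ when cluster $j$ loses one seat. Define $p'_j$ in the same way for $D'\setminus\{i\}$. These prices are fixed by the conditioning.

In the notation of Lemma A.1, client $i$ sits in cluster $J$ under $A$ if $u>r_i$, and is unseated otherwise. The same holds for $A'$ with $J'$ and $u'$.

By Lemma A.2, no client of $D$ goes from unseated to seated. The reserve $r_i$ is independent of $(u,u')$ and gives positive mass to every interval in $(0,\infty)$. Hence, almost surely, $u'>0$ implies $u'\le u$. Also, $J\ne J'$ implies $u\ne u'$ almost surely. Up to null sets, it follows that

- $i$ moves from $j$ to another cluster exactly when $J=j\ne J'$ and $r_i<u'<u$;
- $i$ leaves $j$ and becomes unseated exactly when $J=j$ and $u'<r_i<u$.

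*Position in the chain.* We claim that in both cases $i=i_{t(j)}$, where $t(j)$ depends only on $j$ and the conditioned randomness.

If $i$ sits in $j$ under $A$, the other clients form the optimal seating $A_j$ of $D\setminus\{i\}$ with one seat of $j$ removed. Consider all sequences of moves from $A_j$ that start with $i_0$, pass through distinct clusters, and end with a client entering $j$. Let $P_j$ be the sequence with the largest gain in value, and let $t(j)$ be its number of clusters. Both are fixed by the conditioning.

Suppose that the part of the actual chain before $i$ differed from $P_j$. Replacing it by $P_j$ would give a walk of moves available in $A$, with a larger gain and the same end. Every cycle of moves has nonpositive gain, because $A$ is optimal. Erasing cycles would therefore produce a feasible chain better than the one leading to $A'$. This contradiction proves the claim.

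*The tail.* Apply Lemma A.1 with $\Delta=k$ and $W=2$. Its hypothesis holds because $\Lambda\ge3+\ln k$, and $\rho\eta/(4Z)\ge\kappa$. Sum over the clusters $j$ with $t(j)=t$, remove the conditioning, and sum over $i$. For $t\ge1$, this gives
$$\kappa\Pr(N\ge t)\le\Pr(i_t\text{ exists and becomes unseated})\le\Pr(N=t-1).$$
Thus $(1+\kappa)\Pr(N\ge t)\le\Pr(N\ge t-1)$, and the lemma follows by induction. ∎

**Proof of Theorem 4.1(a).** The fill step draws a uniform injection from the set $\mathcal E$ of empty seats into the set $\mathcal R$ of unseated clients, where $|\mathcal R|\ge|\mathcal E|$. By Lemma A.2, passing from $D$ to $D'$ makes exactly one of two changes.

1. *One client $x$ joins $\mathcal R$.* Draw the injection into $\mathcal R\cup\{x\}$. If it uses $x$, replace $x$ by a uniform unused member of $\mathcal R$. By symmetry, the result is a uniform injection into $\mathcal R$.
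2. *One seat leaves $\mathcal E$.* Draw the injection on $\mathcal E$ and restrict it.

Each coupling affects at most two clients and adds or removes at most three vectors in the sums. Hence the movement is at most $N+2$.

In the seating itself, at most $N+1$ clusters change, each by at most one arrival and one departure. So $\|S-S'\|\le2C\sqrt{N+1}+3C$, whose square is at most $(8N+26)C^2$. ∎

### A.3 Sensitivity of Algorithm 2

**Proof of Theorem 4.1(b).** Give the new client, indexed by $0$, mass $m_0=s\in[0,1]$, and give the others mass $m_i=1$. Weight every sum over clients by these masses, and set $q_i=m_ix_{i\perp}$. The first-order condition is
$$e_j=B-\sum_im_ix_{ij}=\rho B/p_j.\tag{3}$$
The Hessian is positive definite, so $p$ is differentiable in $s$. Dots denote derivatives in $s$.

If $p_j>3$, then $x_{ij}\le e^{-1/\eta}\le B/(2M)$ for every $i$. Equation (3) would then give $p_j\le2\rho$, a contradiction. Hence $p_j\le3$, and
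$$g_j:=\rho B/p_j^2\ \ge\ g:=\rho B/9 .$$

*The linearized equation.* Put $\phi_j=\dot p_j$ and $\phi_\perp=0$. For $l\in[k]\cup\{\perp\}$, let $K_{jl}=\eta^{-1}\sum_im_ix_{ij}x_{il}$. Then
$$\sum_lK_{jl}\le B/\eta,\qquad \dot x_{ij}=-\eta^{-1}x_{ij}\sum_lx_{il}(\phi_j-\phi_l).$$
Differentiating (3) gives
$$\sum_{l\in[k]}K_{jl}(\phi_j-\phi_l)+(K_{j\perp}+g_j)\phi_j=x_{0j}.\tag{4}$$
Evaluating (4) at a smallest coordinate shows that $\phi\ge0$. Summing it over $j$ gives
$$\sum_j(K_{j\perp}+g_j)\phi_j\le1.\tag{5}$$
Define
$$Q_j=\sum_im_i|\dot x_{ij}|\le\sum_{l\in[k]}K_{jl}|\phi_j-\phi_l|+K_{j\perp}\phi_j .$$

*A bound for each cluster.* Sum (4) over $\{l:\phi_l\ge\phi_j\}$. Terms internal to this set cancel, and all remaining terms are nonnegative. So the terms above with $\phi_l<\phi_j$, together with $K_{j\perp}\phi_j$, total at most $1$. Summing over $\{l:\phi_l>\phi_j\}$ bounds the other terms by $1$ in the same way. Thus $Q_j\le2$.

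*A bound for the total.* Put $\psi_j=\phi_j+1/(kg)$. By (5), $\sum_j\psi_j\le2/g$ and $0\le\ln(kg\psi_j)\le\ln(k+1)\le\Lambda$.

Multiply (4) by $\ln(kg\psi_j)$ and sum over $j$. Using the symmetry of $K$ on $[k]$ and the inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$, we obtain
$$\sum_{j,l\in[k]}K_{jl}\frac{(\psi_j-\psi_l)^2}{\psi_j+\psi_l}\le\Lambda .$$
Moreover,
$$\sum_{j,l\in[k]}K_{jl}(\psi_j+\psi_l)\le\frac{4B}{\eta g}=\frac{36}{\rho\eta}.$$
Cauchy–Schwarz and (5) now give
$$\sum_jQ_j\le6\sqrt{\frac{\Lambda}{\rho\eta}}+1\le\frac{34\Lambda}\gamma+1.\tag{6}$$

*The fill terms.* As $s$ grows, each $q_i$ is nondecreasing and each $e_j$ is nonincreasing. Since $R-E=|D|+s-kB$, we have $\dot R+|\dot E|=1$.

Because $E\le R$, the derivative of the matrix $(q_ie_j/R)$ has entrywise $\ell_1$ norm at most $2\dot R+|\dot E|$. The last term of (2) is $q_i$ minus a row sum of that matrix. Its derivative has norm at most $3\dot R+|\dot E|$. Together, the fill terms contribute at most $5$.

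Integrating over $s$ and using $\Lambda/\gamma\ge3$ gives
$$\operatorname{mov}(X,X')\le\tfrac12(34\Lambda/\gamma+6)\le18\Lambda/\gamma.$$
The growth of $m_0$ adds at most $1$ to the rate of change of the seated mass. Therefore
$$\frac{\|\dot S\|}C\le\Big(\sum_jQ_j^2\Big)^{1/2}+6\le\sqrt{\frac{68\Lambda}\gamma+2}+6\le12\sqrt{\frac\Lambda\gamma}.$$
Integrating this bound completes the proof. ∎

**Proof of Theorem 4.1(c).** Couple the draws of each common client maximally, independently across clients. By (6), the expected number of differing draws is at most $34\Lambda/\gamma+1$.

Change the differing draws one at a time, and then add the new client. When one client joins or leaves a cluster's applicants, the uniformly chosen seated subsets can be coupled to differ by at most one arrival and one departure. Each step therefore changes $O(1)$ seated clients and $O(1)$ members of $\mathcal R$ and $\mathcal E$.

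Pass from $(\mathcal R,\mathcal E)$ to $(\mathcal R',\mathcal E')$ through $(\mathcal R\cup\mathcal R',\mathcal E\cap\mathcal E')$, using the two fill couplings of Section A.2. There are enough unseated clients at every stage, and $O(1)$ assignments change. Composing the couplings proves the claim. ∎

### A.4 Privacy Guarantees

**Proof of Theorem 4.2.** For Algorithm 2, apply the Gaussian divergence formula and Theorem 4.1(b).

For Algorithm 1, the function $(P,Q)\mapsto e^{(\alpha-1)D_\alpha(P\|Q)}$ is jointly convex. The coupling in Theorem 4.1(a) therefore gives, in either order of the inputs,
$$e^{(\alpha-1)D_\alpha}\le e^{13\alpha(\alpha-1)/\sigma^2}\,\mathbb Ee^{\lambda N},\qquad\lambda=\frac{4\alpha(\alpha-1)}{\sigma^2}\le\frac\kappa4 .$$
Comparison with a geometric variable yields
$$\mathbb Ee^{\lambda N}\le\frac{\kappa}{1+\kappa-e^\lambda}\le\frac1{1-2\lambda/\kappa}\le e^{4\lambda/\kappa}.$$
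Hence $D_\alpha\le\alpha(13+16/\kappa)/\sigma^2\le17\alpha/(\kappa\sigma^2)$. Adaptive composition gives the statement for $T$ rounds. ∎

## B Bias Analysis

**Proof of Theorem 4.3.** Let $w^*$ be the largest weight $w(A)=\sum_{(i,j)\in A}w_{ij}$ of a seating. A maximizing seating is full, so
$$w^*=2kB-\operatorname{OPT}\in[kB,2kB].$$
Filling an empty seat costs at most $1$. A hard or fractional seating of weight $w$ therefore leads to bias at most $2kB-w$. It suffices to bound $w^*-\mathbb Ew$ by $\gamma kB$.

*Algorithm 1.* From a maximizing seating, remove the clients with positive reserve, and call the result $A^\circ$. The optimality of $A$ gives
$$\sum_Aa_{ij}\ge\sum_A(a_{ij}-r_i)\ge\sum_{A^\circ}a_{ij}\ge w(A^\circ),$$
and $\mathbb Ew(A^\circ)=(1-\rho)w^*$.

Put $\tau=\ln(2M/B)$. The total weight of all pairs is at most $2kM\le e^\tau w^*$. We use
$$e^{\eta\xi}-1\le(e^{\eta\tau}-1)+(e^{\eta\xi}-e^{\eta\tau})_+,\qquad \mathbb E(e^{\eta\xi}-e^{\eta\tau})_+=e^{-\tau}e^{\eta\tau}\frac\eta{1-\eta}.$$
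Multiply by $w_{ij}$, sum the first term over $A$, and sum the second over all pairs. Since $\tau+2\le\Lambda$,
$$\mathbb E\sum_A(a_{ij}-w_{ij})\le\Big(\frac{e^{\eta\tau}}{1-\eta}-1\Big)w^*\le(e^{\eta\Lambda}-1)w^*\le\frac\gamma4w^*.\tag{7}$$
Thus $w^*-\mathbb Ew(A)\le\gamma w^*/2\le\gamma kB$.

*Algorithm 2.* Weak duality gives $w^*\le B\sum_jp_j+\eta\sum_i\ln Z_i(p)$. Let $H_i$ be the entropy of $(x_{i1},\dots,x_{ik},x_{i\perp})$. Then
$$\eta\ln Z_i(p)=\sum_jx_{ij}(w_{ij}-p_j)+\eta H_i.$$
Together with (3), this gives $w^*\le w(x)+\rho kB+\eta\sum_iH_i$.

Put $n_j=\sum_ix_{ij}\le B$. The inequality $-q\ln q\le1-q$ and Jensen's inequality give
$$\sum_iH_i\le\sum_{i,j}x_{ij}\Big(1+\ln\frac1{x_{ij}}\Big)\le\sum_jn_j\Big(1+\ln\frac M{n_j}\Big)\le kB\Lambda .$$
Hence $w^*-w(x)\le\frac38\gamma kB$.

*The rounded version.* The number of clients that draw cluster $j$ has mean and variance at most $B$. Its expected excess over $B$ is at most $\sqrt B/2$. Each rejected client has weight at most $2$, so rounding loses at most $k\sqrt B\le\gamma kB/2$ in expectation. ∎

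## C Lower Bounds

**Proof of Theorem 4.4.** Form $\lfloor k/L\rfloor$ blocks of $L$ clusters, numbered $1,\dots,L$ within each block. Each block has two kinds of clients.

- For each $j<L$, there are $B$ *link* clients with cost $0$ in clusters $j$ and $j+1$. Their update is $(-1)^jC$.
- There are $B$ *end* clients with update $0$. They have cost $0$ in cluster $1$ if the block has type *left*, and in cluster $L$ if it has type *right*.

Each cluster outside the blocks has $B$ clients of its own, with cost $0$ there and update $0$. All other costs are $1$. There are exactly $kB$ clients, so every cluster receives mass exactly $B$. For all choices of types, $\operatorname{OPT}=0$.

Let the *damage* $V$ of a block be the mass on pairs of cost $1$ whose client or cluster belongs to the block. The damages add up to at most twice the bias, and there are at least $k/(2L)$ blocks. Average over uniformly random types. We can then fix one block, and the types of all the others, so that
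$$\mathbb EV_{\rm left}+\mathbb EV_{\rm right}\le8\gamma LB\le B/24.\tag{8}$$
These two inputs are joined by $2B$ adjacent steps, alternately adding and removing an end client.

In this block, let $y_j$ and $z_j$ be the masses of the $j$th link group in clusters $j$ and $j+1$. Then $y_j+z_j\ge B-V$.

For type left, $jB$ clients have all their zero-cost clusters in $\{1,\dots,j\}$, and at most $V$ of their mass lies elsewhere. The $j$th link group is not among them, so $y_j\le V$. Symmetrically, $z_j\le V$ for type right.

*Part (a).* For type right we have $y_j\ge B-2V$. By (8), each $\mathbb Ey_j$ differs by at least $B/2$ between the two inputs. Under any couplings, the expected movements along the $2B$ steps therefore total at least $(L-1)B/2$. Some step has expected movement at least $(L-1)/4\ge L/8$ under every coupling.

*Part (b).* Let $Y=C^{-1}\sum_{j=1}^L(-1)^jS_j$. It differs from $\sum_{j<L}(y_j-z_j)$ by at most $V$. Taking the sign $+$ for right and $-$ for left, we get
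$$\pm Y\ge(L-1)(B-3V)-V\ge(L-1)(B-4V).\tag{9}$$
In particular, $\pm Y\ge LB/4$ whenever $V\le B/8$.

For a deterministic rule, (8) and (9) show that the two values of $Y$ differ by at least $LB/2$. The two vectors $S$ then differ by at least $CB\sqrt L/2$. Some adjacent pair has $\|S-S'\|\ge C\sqrt L/4$, so $\varepsilon\ge L/(16\sigma^2)$.

For a randomized rule, let $\widetilde Y$ be computed from the release (1). Let $\Phi$ be the standard normal distribution function, and put
$$\Psi(y)=\Phi\big(y/(\sigma\sqrt L)\big)-\tfrac12,\qquad\Psi_0=\Psi(LB/4).$$
Then $\Pr(\widetilde Y>0)=\frac12+\mathbb E\Psi(Y)$. The function $\Psi$ is odd and increasing, and it is concave on $[0,\infty)$.

If $V\le B/8$, then $\Psi(\pm Y)\ge\Psi_0$. Otherwise, (9) gives $\Psi(\pm Y)\ge-\Psi(4LV)\ge-(16V/B)\Psi_0$. In both cases,
$$\Psi(\pm Y)\ge(1-24V/B)\Psi_0 .$$
By (8), the total variation distance between the two releases is at least
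$$\Psi_0\ge\frac13\min\Big\{1,\frac{B\sqrt L}{4\sigma}\Big\}.$$

The Kullback–Leibler divergence is at most $D_2$. By Pinsker's inequality along the $2B$ steps, the same distance is at most $2B\sqrt{\varepsilon/2}<1/3$. Hence $B\sqrt L/(12\sigma)\le2B\sqrt{\varepsilon/2}$, which is $\sigma^2\ge L/(288\varepsilon)$. ∎

## D Matching in General Graphs

**Proof of Theorem 4.5.** Write $a_{ij}=w_{ij}e^{\eta\xi_{ij}}$, and let $w^*$ be the maximum original weight of a matching.

*Accuracy.* Greedy edge coloring partitions the edges into at most $2\Delta$ matchings, so their total weight is at most $2\Delta w^*$. Thus (7) holds with $\tau=\ln2\Delta$ and $\Lambda=3+\ln\Delta$.

Each edge of an optimal matching has two zero reserves with probability at least $1-2\rho$. The comparison in Appendix B gives
$$\mathbb Ew(A(G))\ge(1-2\rho-\gamma/4)w^*\ge(1-\gamma)w^*.$$

*Sensitivity.* The perturbed optima are almost surely unique. By the switching argument of Lemma A.2, the set $P=A(G)\triangle A(G-v)$ is empty or is one path starting at $v$.

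Fix a vertex $i\ne v$. Condition on all randomness except $r_i$ and the variables on edges at $i$. Let $\operatorname{val}(\cdot)$ denote the optimal perturbed value of a graph. For each neighbor $j$ of $i$, put
$$p_j=r_j+\operatorname{val}(G-i)-\operatorname{val}(G-i-j)\ge0 .$$
Define $p'_j$ in the same way from $G-v$, with $p'_v=\infty$ if $v$ is a neighbor. These prices are fixed by the conditioning.

In the notation of Lemma A.1, $A(G)$ matches $i$ to $J$ if $u>r_i$ and leaves it unmatched otherwise. The same holds for $A(G-v)$ with $J'$ and $u'$. Therefore, up to null sets,

- $i$ is an interior vertex of $P$ exactly when $J\ne J'$ and $r_i<\min(u,u')$, and in that case $u\ne u'$;
- $i$ is the far end of $P$ exactly when $r_i$ lies strictly between $u$ and $u'$.

Apply Lemma A.1 in both orders of the price vectors, sum over $j$, and remove the conditioning. This gives
$$\Pr(i\text{ is interior to }P)\le\frac{4Z}{\rho\eta}\Pr(i\text{ is the far end of }P).$$
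At most one vertex is the far end. Summing over $i$ yields
$$\mathbb E|P|\le1+\frac{4Z}{\rho\eta}=1+\frac{128(3+\ln\Delta)(2+\ln4W)}{\gamma^2}.$$

Finally, two graphs that differ only at $v$ have the same graph $G-v$. The last assertion follows from the triangle inequality. ∎
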